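# Greedy rank-one deflation for noisy tensors with correlated components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a tensor by deflation, which repeatedly fits a rank-one term to the residual and subtracts it. The method is known to be stable under noise for orthogonally decomposable signals, and its terms are known to be biased for correlated ones. We show that the sum of the terms is stable for every signal. If the signal has order $d$ and rank $k$, and the noise has spectral norm at most $\eta$, then deflation stopped at the noise level has Frobenius error at most $5d\,k^{(d-1)/2}\eta$. This bound does not depend on the dimension, the signal strength or the correlations. It is part of an oracle inequality, which makes deflation minimax optimal under bounded noise on every class defined by the decay of the multilinear singular values. In the Gaussian spiked model, we determine the worst-case error of the method up to a factor depending only on $d$.

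## 1 Introduction

In latent variable models and in multiway principal component analysis, the object of interest is a low-rank tensor that is observed with error [1, 2]. The simplest estimator builds it one rank-one term at a time, and is called deflation or successive rank-one approximation. For matrices, deflation stopped at the noise level is singular value thresholding, whose guarantees need no structural assumption beyond approximate low rank [3]. *Our aim* is to decide whether tensors admit a guarantee of the same kind.

We consider the model
$$Y=T+N\in(\mathbb R^D)^{\otimes d},\qquad \|N\|_{\rm sp}\le\eta, \tag{1}$$
where $d\ge2$, $\eta>0$, and $\|N\|_{\rm sp}$ is the largest inner product of $N$ with a rank-one tensor of unit norm. The noise may depend on $T$, and its Frobenius norm may be of order $D^{(d-1)/2}\eta$.

The orthogonal case is well understood. Without noise, deflation recovers an orthogonal decomposition exactly [4]. Anandkumar et al. [1] and Mu, Hsu and Goldfarb [5] proved that small noise perturbs each term by $O(\eta)$, so that errors do not accumulate.

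Without orthogonality, subtracting a best rank-one term can increase the rank [6]. Seddik and coauthors [7, 8, 9] derived asymptotic equations for the first $k$ steps in the spiked model with $k$ correlated components. These equations describe the bias of the individual terms. Positive results for correlated components concern other algorithms, and they depend on incoherence or on the smallest singular value of an unfolding [10, 11, 12].

Deflation is also an instance of the pure greedy algorithm. The general theory of that algorithm gives polynomial convergence, with worst-case exponent about $0.182$ [13, 14], and so its bounds retain a power of the signal strength. Linear convergence is known with a contraction factor that depends on $D$ [15]. To our knowledge, it has been open whether the error of deflation on a general low-rank signal can be bounded independently of both $D$ and $\|T\|$.

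We prove such a bound. The Euler–Lagrange equations of a rank-one step make the new residual orthogonal to every variation of a single factor. This orthogonality is used to prove convergence of greedy separable expansions in [16] and [17, Proposition 1], and the same equations are used in [5]. Our new ingredient is a potential that measures the error outside the signal subspaces, after a correction by a small part of the noise. It cannot increase under any stationary step above the noise level.

Our results are: 1) an oracle inequality for deflation on arbitrary signals, with a dimension-free bound on the number of steps; 2) a matching minimax lower bound in model (1); 3) a polynomial-time version; and 4) the sharp worst-case error of the method in the Gaussian spiked model.

## 2 Outline of the paper

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm of vectors and tensors. A *unit product* is a tensor $g=a^1\otimes\cdots\otimes a^d$ with $\|a^j\|=1$ for all $j$. Thus $\|U\|_{\rm sp}=\max_g\langle U,g\rangle$. The vector $U[g]_j\in\mathbb R^D$ is the contraction of $U$ with all factors of $g$ except $a^j$.

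After $n$ steps, the estimate, the residual and the error are
$$G_n=\sum_{i=1}^n\lambda_ig_i,\qquad R_n=Y-G_n,\qquad E_n=T-G_n=R_n-N.$$
The stopping rule makes $E_n$ small in spectral norm. The difficulty is to bound $\|E_n\|$, because every step absorbs some noise and can raise the rank of the error.

Section 3 defines the algorithm, and Section 4 defines the signal classes. Section 5 describes a polynomial-time step. The error bounds are stated in Section 6 and specialized to Gaussian noise in Section 7. The proofs are in the appendices.

## 3 Deflation with approximate steps

A best rank-one approximation $\lambda g$ of $R$ satisfies $\lambda=\|R\|_{\rm sp}$ and the Euler–Lagrange equations $R[g]_j=\lambda a^j$. We allow both properties to hold approximately.

Fix $t\in(0,1]$. A unit product $g_n=a_n^1\otimes\cdots\otimes a_n^d$ is *admissible* at step $n$ if
$$\lambda_n:=\langle R_{n-1},g_n\rangle\ge t\,\|R_{n-1}\|_{\rm sp} \tag{2}$$
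and
$$\|R_{n-1}[g_n]_j-\lambda_na_n^j\|\le\frac{\eta}{2n},\qquad j=1,\dots,d. \tag{3}$$

**Algorithm 1** (Deflation).

1. Set $G_0=0$ and $n=1$.
2. Choose any admissible $g_n$.
3. If $\lambda_n<2d\eta$, return $\widehat T=G_{n-1}$ and $n_*=n-1$.
4. Otherwise set $G_n=G_{n-1}+\lambda_ng_n$, increase $n$ by one, and go to line 2.

The algorithm does not use the rank and never refits earlier terms. Best rank-one approximations are admissible with $t=1$. By Banach's theorem, a symmetric tensor has a symmetric best rank-one approximation, so the symmetric steps of [5] are included.

## 4 Signal classes and the estimation problem

Let $\mu_{j,1}\ge\mu_{j,2}\ge\cdots$ be the singular values of the mode-$j$ unfolding of $T$, which is a $D\times D^{d-1}$ matrix. For an integer $k\ge0$, put
$$\Delta_k(T)=\Big(\sum_{j=1}^d\sum_{i>k}\mu_{j,i}^2\Big)^{1/2}.$$
This is the usual error bound for the truncated higher-order SVD [18]. It vanishes when all unfoldings have rank at most $k$, and in particular when $T$ is a sum of $k$ rank-one tensors. For any such sum $T'$ and any $T$, the Eckart–Young theorem gives $\Delta_k(T)\le\sqrt d\,\|T-T'\|$.

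For a sequence $\delta_0\ge\delta_1\ge\cdots\ge\delta_D=0$, define
$$\mathcal T(\delta)=\{T:\Delta_k(T)\le\delta_k\text{ for }0\le k\le D\},\qquad 
\mathcal R(\delta,\eta)=\min_{0\le k\le D}\big(\delta_k+k^{(d-1)/2}\eta\big).$$
These classes cover exact low multilinear rank, as well as polynomial and exponential decay. We also set $c_d=4\sqrt{d\log(1+4d)}$.

## 5 Step calculation

Best rank-one approximation is NP-hard [19]. The following procedure computes an admissible step with a smaller value of $t$. Line 1 gives the standard approximation ratio $D^{-(d-2)/2}$ (cf. [20]), and line 4 is the usual alternating iteration. Line 2 reuses the subspaces that have already been learned.

**Algorithm 2** (Step $n$, with $R=R_{n-1}\ne0$).

1. For each choice of coordinate vectors in modes $3,\dots,d$, form a candidate from the top singular pair of the corresponding matrix slice of $R$.
2. In each mode, take a complete orthonormal basis of left singular vectors of the unfolding of $G_{n-1}$. For each choice of basis vectors in modes $2,\dots,d$, form a candidate with the optimal first factor.
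3. Let $g$ be the candidate with the largest $\langle R,g\rangle$.
4. While (3) fails for some $j$, replace $a^j$ by $R[g]_j/\|R[g]_j\|$.

If $R=0$, any unit product is admissible and Algorithm 1 stops.

## 6 Some error analysis

We first bound the error of every run of Algorithm 1. We then show that no estimator improves on this bound by more than a constant factor.

### 6.1 Stability of deflation

**Theorem 1.** *In model (1), every run of Algorithm 1 terminates, and*
$$\|\widehat T-T\|\le\min_{k\ge0}\Big(\Delta_k(T)+\frac{5d}{t}\,k^{(d-1)/2}\eta\Big). \tag{4}$$
*For every $k\ge1$, the number of accepted steps satisfies*
$$n_*\le\frac{50\,k^{d-1}}{t^2}\log_+\frac{\|T\|}{\eta}+\frac{\Delta_k(T)^2}{4\eta^2}+2, \tag{5}$$
*where $\log_+x=\log\max(x,1)$.*

*Proof.* See Appendix A.

The bound on the number of steps grows with the signal strength, while the bound on the error does not. The next result covers runs with a prescribed number of steps.

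**Theorem 2.** *Suppose that admissible steps are taken without the stopping rule. Then, for all $n\ge0$ and $k\ge1$,*
$$\|G_n-T\|^2\le2\Delta_k(T)^2+\exp\Big(-\frac{t^2n}{25k^{d-1}}\Big)\|T\|^2+\Big(\frac{50d^2k^{d-1}}{t^2}+n\Big)\eta^2 .$$

*Proof.* See Appendix A.

If the steps are exactly stationary, such a run requires no knowledge of $\eta$.

### 6.2 Optimality

**Theorem 3.** *For every sequence $\delta$ as in Section 4 and every estimator $\mathcal A$,*
$$\sup_{T\in\mathcal T(\delta),\ \|N\|_{\rm sp}\le\eta}\|\mathcal A(T+N)-T\|\ge\frac{\mathcal R(\delta,\eta)}{2c_d}.$$
*For Algorithm 1, the same supremum is at most $(5d/t)\,\mathcal R(\delta,\eta)$.*

*Proof.* See Appendix B.

Thus one algorithm is minimax optimal on all these classes at once, up to a factor depending on $d$ and $t$.

Condition (2) alone defines the weak greedy algorithm. It does not suffice for Theorem 1, even for rank-one matrices and $t$ close to one.

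**Proposition 1.** *For every $t\in(0,1)$ there are $c,p>0$ with the following property. Let $d=2$, $N=0$ and $T=\beta e_1\otimes e_1$, where $\beta\ge4\eta/t$ and $D$ is large enough. If condition (3) is omitted, then some run of Algorithm 1 has*
$$\|\widehat T-T\|\ge c\,\eta\,(\beta/\eta)^{p/2}.$$

*Proof.* See Appendix B.

### 6.3 The polynomial-time version

**Theorem 4.** *Algorithm 2 returns admissible steps with $t=D^{-(d-2)/2}$. With these steps, Algorithm 1 uses a number of arithmetic operations and matrix SVDs that is polynomial in $D^d$ and $\|T\|/\eta$.*

*Suppose in addition that the unfoldings of $T$ have rank at most $k$, and that their nonzero singular values are at least $20d^2k^{(d-1)/2}D^{(d-2)/2}\eta$. Then*
$$\|\widehat T-T\|\le10d\,k^{(d-1)/2}\eta .$$

*Proof.* See Appendix A.

## 7 Results for the spiked model

Let the entries of $N$ be independent $\mathcal N(0,\sigma^2)$ variables, and let
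$$T=\sum_{i=1}^k\beta_i\,x_i^1\otimes\cdots\otimes x_i^d \tag{6}$$
with arbitrary weights and factors. We run Algorithm 1 with best rank-one approximations and $\eta=c_d\sigma\sqrt D$.

**Theorem 5.** *(a) With probability at least $1-e^{-D}$, for all $k$ and all $T$ of the form (6),*
$$\|\widehat T-T\|^2\le25d^2c_d^2\;k^{d-1}D\sigma^2 .$$

*(b) Let $1\le k\le D$ and $m=\lceil k/(d-1)\rceil$. There are deterministic tensors $T_\Lambda$ of the form (6) for which the following holds with probability at least $1-2e^{-D/16}$. For all sufficiently large $\Lambda$ we have $n_*=m^{d-1}$, and*
$$\lim_{\Lambda\to\infty}\|\widehat T-T_\Lambda\|^2\ge\frac{k^{d-1}D\sigma^2}{2(d-1)^{d-1}} .$$

*Proof.* See Appendix C.

The worst-case squared error of Algorithm 1 on rank-$k$ signals therefore has order $k^{d-1}D\sigma^2$. For fixed $k$ and $d$, the relative error tends to zero whenever $\|T\|/(\sigma\sqrt D)\to\infty$, whatever the correlations are. No estimator can improve the factor $D\sigma^2$, since the signals $x\otimes e_1\otimes\cdots\otimes e_1$ already form a $D$-dimensional Gaussian mean problem.

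## 8 Discussion

Correlation biases the individual terms of deflation, but later terms correct this bias without accumulating noise. The price of correlation is the factor $k^{d-1}$ in the squared error. Under bounded noise, every estimator pays it on tensors of multilinear rank $k$. Under Gaussian noise, deflation still pays it, although joint fitting can have a better dependence on $k$ [12].

Our results concern the estimation of $T$. They do not identify the terms $g_n$ with its components. We also have not determined the minimax error under bounded noise on the smaller class of sums of $k$ rank-one tensors.

## Appendix A. Proof of the error bounds

Fix $k\ge1$ and put $M=k^{d-1}$. Let $P_j$ be an orthogonal projector of rank at most $k$ on $\mathbb R^D$, acting on mode $j$. Set
$$Q_j=I-P_j,\qquad P=\prod_jP_j,\qquad P_{-j}=\prod_{i\ne j}P_i .$$
These projectors commute, and $I-P\preceq\sum_jQ_j$.

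Expand the modes other than $j$ in orthonormal bases of the ranges of the $P_i$. Then $P_{-j}U$ consists of at most $M$ fibers, each of norm at most $\|U\|_{\rm sp}$. Hence, for every tensor $U$,
$$\|PU\|\le\|P_{-j}U\|\le\sqrt M\,\|U\|_{\rm sp}. \tag{7}$$

The three theorems of this appendix rest on the following proposition.

**Proposition 2.** *Suppose that steps $1,\dots,n$ satisfy (3) and have $\lambda_i\ge2d\eta$. Then*
$$\|(I-P)E_n\|\le\Big(\sum_j\|Q_jT\|^2\Big)^{1/2}+\big(2\sqrt{dM}+d\big)\eta .$$

### Proof of Theorem 1

Since $\langle E_{n-1},g_n\rangle=\lambda_n-\langle N,g_n\rangle$, every step satisfies
$$\|E_n\|^2=\|E_{n-1}\|^2-\lambda_n^2+2\lambda_n\langle N,g_n\rangle. \tag{8}$$
An accepted step has $\lambda_n\ge2d\eta\ge4\eta$, so
$$\|E_n\|^2\le\|E_{n-1}\|^2-\tfrac12\lambda_n^2\le\|E_{n-1}\|^2-8\eta^2. \tag{9}$$
The algorithm therefore terminates. Moreover $\|E_{n_*}\|\le\|T\|\le\Delta_0(T)$, which is the case $k=0$ of (4).

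For $k\ge1$, let $P_j$ project onto the leading $\min(k,D)$ left singular vectors of the mode-$j$ unfolding of $T$. Then $\sum_j\|Q_jT\|^2=\Delta^2$, where $\Delta=\Delta_k(T)$. By (7),
$$\|PE_n\|\le\sqrt M\,(\|R_n\|_{\rm sp}+\eta).$$
We add the bound of Proposition 2 and use $(1+\sqrt d)^2\le3d$, which holds for $d\ge2$. For $n\le n_*$, condition (2) then gives
$$\|E_n\|\le\Delta+\sqrt M\big(\|R_n\|_{\rm sp}+3d\eta\big)\le\Delta+\sqrt M\Big(\frac{\lambda_{n+1}}t+3d\eta\Big). \tag{10}$$
At $n=n_*$ we have $\lambda_{n+1}<2d\eta$, and (4) follows.

For $n<n_*$ we have $3d\eta\le\frac32\lambda_{n+1}$. Hence (10) gives
$$\|E_n\|^2\le2\Delta^2+\frac{25M}{2t^2}\lambda_{n+1}^2 .$$
Combining this with (9), we obtain
$$\|E_{n+1}\|^2-2\Delta^2\le\Big(1-\frac{t^2}{25M}\Big)\big(\|E_n\|^2-2\Delta^2\big).$$
Consequently,
$$\|E_n\|^2\le2\Delta^2+e^{-t^2n/(25M)}\|T\|^2,\qquad n\le n_*. \tag{11}$$

Let $n_1=\lceil50Mt^{-2}\log_+(\|T\|/\eta)\rceil$. If $n_*>n_1$, then $\|E_{n_1}\|^2\le2\Delta^2+\eta^2$. By (9), at most $(2\Delta^2+\eta^2)/(8\eta^2)$ further steps are accepted. This proves (5). ∎

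### Proof of Proposition 2

Define
$$Z_n^j=Q_jE_n+Q_jP_{-j}N=Q_jR_n-Q_j(I-P_{-j})N,\qquad \Phi_n=\sum_{j=1}^d\|Z_n^j\|^2 .$$

Consider step $n$. Write $\lambda=\lambda_n$, $g=g_n$, $s_j=\|Q_ja_n^j\|$ and $\zeta=\eta/(2n)$. Since $Z_{n-1}^j=Z_n^j+\lambda Q_jg$,
$$\|Z_{n-1}^j\|^2-\|Z_n^j\|^2=\lambda^2s_j^2+2\lambda\langle R_n,Q_jg\rangle-2\lambda\langle N,Q_j(I-P_{-j})g\rangle. \tag{12}$$

The tensor $Q_jg$ differs from $g$ only in its $j$-th factor. By (3),
$$|\langle R_n,Q_jg\rangle|=|\langle R_{n-1}[g]_j-\lambda a_n^j,\ Q_ja_n^j\rangle|\le\zeta s_j .$$

For the noise term, we use the telescoping identity
$$I-P_{-j}=\sum_{i\ne j}Q_i\prod_{l<i,\ l\ne j}P_l .$$
It writes $Q_j(I-P_{-j})g$ as a sum, over $i\ne j$, of rank-one tensors of norm at most $s_is_j$. Therefore
$$|\langle N,Q_j(I-P_{-j})g\rangle|\le\eta\,s_j\sum_{i\ne j}s_i .$$

We sum (12) over $j$ and use $\sum_j\sum_{i\ne j}s_is_j\le(d-1)\sum_js_j^2$. Since $\lambda\ge2d\eta$, we have $\lambda^2-2(d-1)\lambda\eta\ge\lambda^2/d$. Hence
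$$\Phi_{n-1}-\Phi_n\ge\sum_j\Big(\frac{\lambda^2s_j^2}{d}-2\zeta\lambda s_j\Big)\ge-d^2\zeta^2 .$$
In particular, an exactly stationary step cannot increase $\Phi$. The same estimate holds at each earlier step, and $\sum_{i\ge1}(2i)^{-2}<1$. It follows that
$$\sqrt{\Phi_n}\le\sqrt{\Phi_0}+d\eta .$$

Finally, (7) gives $\sum_j\|Q_jP_{-j}N\|^2\le dM\eta^2$. By the triangle inequality,
$$\sqrt{\Phi_0}\le\Big(\sum_j\|Q_jT\|^2\Big)^{1/2}+\sqrt{dM}\,\eta$$
and
$$\|(I-P)E_n\|\le\Big(\sum_j\|Q_jE_n\|^2\Big)^{1/2}\le\sqrt{\Phi_n}+\sqrt{dM}\,\eta .$$
The last three displays prove the proposition. ∎

### Proof of Theorem 2

Let $n_*$ be the time at which Algorithm 1 would stop along the given run. For $n\le n_*$, the claim follows from (11).

By (8), any step increases $\|E_n\|^2$ by at most $\max_\lambda(2\lambda\eta-\lambda^2)=\eta^2$. For $n>n_*$, (4) therefore gives
$$\|E_n\|^2\le\|E_{n_*}\|^2+n\eta^2\le2\Delta_k(T)^2+50d^2Mt^{-2}\eta^2+n\eta^2.\qquad∎$$

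### Proof of Theorem 4

*Admissibility and cost.* Expand the last $d-2$ factors of a unit product in coordinates. The coefficients have $\ell_1$ norm at most $D^{(d-2)/2}$. Hence some matrix slice of $R$ has operator norm at least $D^{-(d-2)/2}\|R\|_{\rm sp}$.

Let $\lambda=\langle R,g\rangle$. An update in line 4 replaces $\lambda^2$ by
$$\|R[g]_j\|^2=\lambda^2+\|R[g]_j-\lambda a^j\|^2>\lambda^2+\frac{\eta^2}{4n^2}.$$
By (9), $\lambda\le\|E_{n-1}\|+\eta\le\|T\|+\eta$. The loop thus ends after at most $4n^2(1+\|T\|/\eta)^2$ updates, and its output satisfies (2) and (3). Also by (9), $n_*\le\|T\|^2/(8\eta^2)$. This proves the bound on the cost.

*Error.* We may assume $T\neq0$. Write $E=T-\widehat T$, and let $\mu$ be the smallest nonzero singular value of the unfoldings of $T$. Let $P_j$ project onto the mode-$j$ column space of $T$, which has dimension $k_j\le k$.

Let $\widehat P_j$ project onto the leading $k_j$ mode-$j$ singular vectors of $\widehat T$ used in the last call of Algorithm 2. Put $\widehat P=\prod_j\widehat P_j$. By the Eckart–Young theorem,
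$$\|(I-\widehat P_j)\widehat T\|\le\|Q_j\widehat T\|\le\|E\|,$$
so $\|(I-\widehat P_j)T\|\le2\|E\|$. The two projectors have equal rank. Using (4) with $t=D^{-(d-2)/2}$ and the assumption on $\mu$, we get
$$\|\widehat P_j-P_j\|_{\rm op}=\|(I-\widehat P_j)P_j\|_{\rm op}\le\frac{2\|E\|}{\mu}\le\frac1{2d}.$$
Hence $\|\widehat P-P\|_{\rm op}\le\frac12$.

The last step was rejected, so every candidate in line 2 had value below $2d\eta$. These values are the norms of the mode-1 fibers of $R_{n_*}$ in the singular bases of $\widehat T$. Thus $\|\widehat PR_{n_*}\|\le2d\sqrt M\eta$, and (7) gives $\|\widehat PE\|\le(2d+1)\sqrt M\eta$. By Proposition 2,
$$\|E\|\le\|(I-P)E\|+\|\widehat PE\|+\tfrac12\|E\|\le5d\sqrt M\,\eta+\tfrac12\|E\| .$$
Rearranging proves the claim. ∎

## Appendix B. Proof of the lower bounds

We need a standard bound on random tensors (cf. [21]), and we include its proof.

**Proposition 3.** *Let $W\in(\mathbb R^D)^{\otimes d}$ have independent entries $w$ satisfying $\mathbb E\,e^{xw}\le e^{\sigma^2x^2/2}$ for all real $x$. Then $\|W\|_{\rm sp}\le c_d\sigma\sqrt D$ with probability at least $1-e^{-D}$.*

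*Proof.* The unit sphere has a $1/(2d)$-net with at most $(1+4d)^D$ points. Replacing the factors one at a time shows that $\|W\|_{\rm sp}$ is at most twice the maximum of $|\langle W,g\rangle|$ over products of net points. This maximum exceeds $\sigma x$ with probability at most $2(1+4d)^{dD}e^{-x^2/2}$. For $x^2=4dD\log(1+4d)$, this probability is $2(1+4d)^{-dD}\le e^{-D}$. ∎

### Proof of Theorem 3

The upper bound is (4). For the lower bound, put $\gamma=(d-1)/2$, and let $k$ be the smallest index with $\delta_k\le k^\gamma\eta$. It exists because $\delta_D=0$. If $k=0$, then $\mathcal R(\delta,\eta)=0$ and there is nothing to prove.

Otherwise, put $b=\min(\delta_{k-1},k^\gamma\eta)$. The indices $k$ and $k-1$ in the definition of $\mathcal R$ give the bounds $2k^\gamma\eta$ and $2\delta_{k-1}$, respectively. Hence $\mathcal R(\delta,\eta)\le2b$.

Apply Proposition 3 to random signs in dimension $k$, and normalize. This gives a tensor $S$, supported on a $k\times\cdots\times k$ block, with $\|S\|=1$ and $\|S\|_{\rm sp}\le c_dk^{-\gamma}$.

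Let $T_\pm=\pm bS/c_d$. Then $\|T_\pm\|_{\rm sp}\le\eta$. For $l\ge k$ we have $\Delta_l(T_\pm)=0$, and for $l<k$ we have
$$\Delta_l(T_\pm)\le\sqrt d\,b/c_d\le\delta_{k-1}\le\delta_l .$$
Both tensors therefore belong to $\mathcal T(\delta)$. With $N=-T_\pm$, both give the observation $Y=0$. The estimate $\mathcal A(0)$ is at distance at least $b/c_d$ from one of them. ∎

### Proof of Proposition 1

We construct a run with symmetric residuals. Let $\nu$ be an eigenvalue of the current residual $R$ of largest absolute value, with unit eigenvector $u$. Let $v$ be a unit vector in the kernel of $R$. Choose
$$w=\sqrt t\,u+\sqrt{1-t}\,v,\qquad g=\operatorname{sign}(\nu)\,w\otimes w .$$
Then $\lambda=t|\nu|$, so (2) holds. By (9), the number of accepted steps is at most $\beta^2/(8\eta^2)$. Each step raises the rank by at most one, so $v$ always exists when $D$ is large enough.

On the span of $u$ and $v$, the matrix $uu^\top-t\,ww^\top$ has trace $1-t$ and determinant $-t(1-t)$. Its eigenvalues are thus $a$ and $-b$, where $0<b<a$ and $a^2+b^2=1-t^2$. The step replaces the eigenvalues $\nu,0$ by $a\nu,-b\nu$ and leaves the others unchanged.

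Choose $p\in(0,2)$ with $a^p+b^p=1$. Then the sum of $|\nu|^p$ over all eigenvalues remains equal to $\beta^p$.

The first step is accepted, and an eigenvalue is split only if its absolute value is at least $4\eta$. Hence every nonzero eigenvalue of the final residual has absolute value at least $4b\eta$. Since $N=0$,
$$\|\widehat T-T\|^2=\sum_\nu\nu^2\ge(4b\eta)^{2-p}\beta^p.\qquad∎$$

## Appendix C. Proof of Theorem 5

Part (a) follows from Proposition 3 and Theorem 1, since $\Delta_k(T)=0$. We prove part (b).

*Construction of the signal.* Number the coordinates from $0$, and let
$$T_\Lambda=\sum_{0\le i_1,\dots,i_{d-1}<m}\Lambda^{\,1+i_1+i_2m+\cdots+i_{d-1}m^{d-2}}\;e_{i_1}\otimes\cdots\otimes e_{i_{d-1}}\otimes e_{i_1+\cdots+i_{d-1}} .$$
Put $K=(d-1)(m-1)+1\le k$, and choose distinct real numbers $x_1,\dots,x_K$. The Vandermonde matrix is invertible, so there are vectors $w_q$ with $\sum_qx_q^lw_q=e_l$ for $0\le l<K$. With $u_q^j=\sum_{i<m}(\Lambda^{m^{j-1}}x_q)^ie_i$, we have
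$$T_\Lambda=\Lambda\sum_{q=1}^Ku_q^1\otimes\cdots\otimes u_q^{d-1}\otimes w_q .$$
This is the classical interpolation formula for polynomial multiplication, and it shows that $T_\Lambda$ has the form (6).

Let $L=m^{d-1}$. Ordering the entries by size, we can also write
$$T_\Lambda=\sum_{l=1}^L\Lambda^{L+1-l}h_l ,$$
where the $h_l$ are coordinate tensors. The indices of any two of them differ in at least two modes.

*Effect of one step.* For a coordinate tensor $h=e_{i_1}\otimes\cdots\otimes e_{i_d}$, let $\Pi_h$ keep the entries whose indices differ from $(i_1,\dots,i_d)$ in at most one mode. Suppose that $R=\beta h+B+W$ with $\Pi_hB=0$, and that
$$\beta\to\infty,\qquad\|B\|=o(\beta),\qquad W\to W_0\qquad\text{as }\Lambda\to\infty .$$
We claim that every best rank-one approximation $\lambda g$ of $R$ satisfies
$$\lambda g=\beta h+\Pi_hW_0+o(1). \tag{13}$$

Indeed, $\beta+O(1)=\langle R,h\rangle\le\lambda\le\beta\langle h,g\rangle+o(\beta)$. Hence $\lambda/\beta\to1$ and $\langle h,g\rangle\to1$. After changing the signs of an even number of factors, we can write
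$$a^j=\alpha_je_{i_j}+b^j,\qquad\alpha_j>0,\qquad b^j\perp e_{i_j},\qquad\varepsilon:=\max_j\|b^j\|\to0 .$$

Project the equation $\lambda a^j=R[g]_j$ onto the orthogonal complement of $e_{i_j}$, and denote this projection by $\perp$. The term $\beta h$ contributes nothing. Since $B[h]_j=0$, we have $\|B[g]_j\|=O(\|B\|\varepsilon)$. Thus
$$\lambda b^j=(W[g]_j)^\perp+O(\|B\|\varepsilon).$$
Because $\|B\|=o(\beta)$, this first gives $\beta\varepsilon=O(1)$. It then gives $\lambda b^j=(W_0[h]_j)^\perp+o(1)$.

Moreover, $\alpha_j=1-O(\varepsilon^2)$ and $\langle B,g\rangle=O(\|B\|\varepsilon)=o(1)$. Therefore
$$\lambda=\langle R,g\rangle=\beta+\langle W_0,h\rangle+o(1).$$
Now expand the product $\lambda g$. The terms containing at least two of the $b^j$ have size $O(\beta\varepsilon^2)=o(1)$. The remaining terms give (13).

*The full run.* Fix $N$. Applying (13) inductively for $l=1,\dots,L$, we obtain
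$$R_l=\sum_{i>l}\Lambda^{L+1-i}h_i+(I-\Pi_{h_l})\cdots(I-\Pi_{h_1})N+o(1).$$
Each $\lambda_l$ tends to infinity, so these $L$ steps are accepted for large $\Lambda$.

Let $\Omega$ be the union of the sets of entries kept by the $\Pi_{h_l}$. Let $N_\Omega$ be the tensor that agrees with $N$ on $\Omega$ and vanishes elsewhere. Then
$$R_L\to N-N_\Omega,\qquad G_L-T_\Lambda\to N_\Omega .$$

*Conclusion.* The set $\Omega$ is deterministic. By Proposition 3, $\|N-N_\Omega\|_{\rm sp}\le\eta$ with probability at least $1-e^{-D}$. On this event, step $L+1$ is rejected for all large $\Lambda$, so $n_*=L$.

The set $\Omega$ contains $L$ disjoint mode-$d$ fibers, and hence at least $LD$ entries. The chi-square bound $\mathbb P(\chi_n^2\le n/2)\le e^{-n/16}$ gives $\|N_\Omega\|^2\ge LD\sigma^2/2$ with probability at least $1-e^{-D/16}$. Since $L\ge(k/(d-1))^{d-1}$, part (b) follows. ∎
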